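\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Maj}{\mathrm{Maj}}

\begin{document}

\title{\bf Long-Run Causal Effects from a Single Randomized Time-Series: The Minimax Rate without a Model for the Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sequentially randomized trial on one individual, short-term effects can be estimated at the root-$N$ rate from the randomization alone. Existing methods for the long-run effect of a treatment rule either need structural knowledge of the dynamics or lose a power of $N$. We show that this loss is avoidable. Suppose that the series is driven by an ergodic Markov state with a bounded transition density. We assume no smoothness and no bound on the dimension or rank, and the state may be unobserved. We prove that the minimax squared error for the long-run mean outcome is, in probability,
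\[
N^{-1+(\log\kappa+o(1))/\log\log N},
\]
where $\kappa$ is the second moment of the one-step importance weight. The constant $\log\kappa$ is sharp, and it depends on neither the mixing time nor the density bound. The estimator extrapolates short-term context-specific effects by a penalized rational approximation and fits no function of the context. The lower bound holds even for a fully observed, nearly independent chain, so known randomization probabilities do not give the exact root-$N$ rate. When part of the transition is unrestricted, the minimax exponent is determined by the size of that part. Finally, we obtain the same rate, with $\kappa=2$, for learning the best long-run rule among polynomially many candidates, and we show that no adaptive design improves on it.
\end{abstract}

\noindent{\it Keywords:} Time-Series, Off-Policy Evaluation, Optimal Individualized Treatment, Minimax Rate, Causal Inference.

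\section{Introduction}

Micro-randomized trials assign treatment to the same person many times, with known probabilities \cite{klasnja}. The randomization is enough to estimate how treatment affects the next few outcomes \cite{boruvka,bojinov}. A rule that is adopted for a patient, however, stays in use for a long time. Through habituation or burden it changes the contexts that the patient will later be in. Its merit is then measured by the mean outcome after sustained use.

Malenica, Bibaut and van der Laan \cite{mbv}, building on \cite{vm}, develop adaptive designs and inference for a single time-series. Their targets are \emph{context-specific}: they average a short-term counterfactual mean over the contexts that were actually visited. They contrast these with the \emph{marginal} parameters of \cite{vcl,ku}, which describe long-term outcomes. The remainder in the first order expansion of a marginal parameter does not vanish when the treatment mechanism is known, and they conclude that such parameters cannot be estimated robustly in a randomized trial. That argument concerns one type of estimator. It leaves open how much the randomization reveals about the long run.

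Most work on long-run effects estimates a value function or a stationary density ratio, and it requires these functions to be learnable at some rate \cite{ku,liao,shi}. With hidden states, proxy and completeness conditions are added \cite{bennett}. One can also change the target to an infinitesimal policy effect \cite{lai}. Hu and Wager \cite{hw} assume only mixing and overlap. They weight each outcome by a truncated history of treatments, and obtain a rate that is slower than $N^{-1/2}$ by a power of $N$ depending on the mixing time. They also show that this rate is minimax under their assumptions.

The work closest to ours in method is that of Sekhari et al.\ \cite{sekhari}. In an episodic decision process whose transition matrix has finite rank, expected rewards satisfy a linear recurrence. They estimate the first terms by importance weighting and extrapolate the others, at a cost exponential in the rank. The transition operators considered here generally have infinite rank, so no finite recurrence is available.

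This article makes three contributions. First, we show that a bound on the transition density suffices for estimating long-run effects at the rate $N^{-1/2+o(1)}$, however slow the geometric mixing. The information needed is already contained in the context-specific parameters of \cite{mbv,vm}. Second, we determine the subpolynomial loss with its sharp constant. The obstacle described in \cite{mbv} is therefore real, since no estimator is uniformly root-$N$ consistent, but it costs less than any power of $N$. Third, we find the minimax rate for learning the optimal long-run rule over all adaptive designs.

The estimator draws on rational acceleration of sequences \cite{shanks} and its regularized forms \cite{scieur}. Its analysis is related to the superlinear convergence of Krylov methods for compact operators \cite{nevanlinna} and to stable analytic extrapolation \cite{demanet}. The lower bounds hide structure in a random labelling of the covariate space, as in \cite{rr} and, for decision processes, \cite{sekhari}.

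Section \ref{s:form} formulates the problem and Section \ref{s:est} defines the estimator. Sections \ref{s:up} and \ref{s:low} give the upper and lower bounds. Section \ref{s:rule} treats the optimal rule, and Section \ref{s:con} concludes. The longer proofs are in the appendix.

\section{Statistical Formulation of the Problem}\label{s:form}

\subsection{Data and Likelihood}

At time $t$ the individual has a state $X_t$ in a standard Borel space. We observe a context $C_t$, which is a fixed function of $X_t$, then a treatment $A_t\in\{0,1\}$, and then an outcome $Y_t\in[0,1]$. The data are $(C_t,A_t,Y_t)_{t\le N}$. The fully observed case is $C_t=X_t$.

Let $\mathcal F_t=\sigma(X_1,A_1,Y_1,\dots,X_t)$. Given $\mathcal F_t$, the treatment is drawn from $g_t$, a known function of the observed history up to and including $C_t$. The design may thus be adaptive. Given $\mathcal F_t$ and $A_t$, the pair $(Y_t,X_{t+1})$ is drawn from an unknown kernel $Q(\cdot\mid X_t,A_t)$ that is common in time. The law of the complete series is
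\[
\PP(dx_1)\prod_t g_t(a_t)\,Q(dy_t,dx_{t+1}\mid x_t,a_t).
\]

\subsection{Statistical Model}

Fix a treatment rule $g^*(a\mid c)$, possibly deterministic. Let $P$ be the transition operator of the state when treatment follows $g^*$, and let $q(x)$ be the mean outcome in state $x$ under $g^*$. Put $w_t=g^*(A_t\mid C_t)/g_t(A_t)$.

\begin{assumption}[Positivity]\label{a:pos}
We have $g^*(\cdot\mid C_t)\ll g_t$ and $\E[w_t^2\mid\mathcal F_t]\le\kappa$ for a known $\kappa>1$.
\end{assumption}

For a deterministic rule and a fair coin, $\kappa=2$. To allow unbounded states, we fix a measurable weight $V\ge1$. We write $\|h\|_V=\sup_x|h(x)|/V(x)$ and use the same symbol for the induced operator norm. The main case is $V\equiv1$.

\begin{assumption}[Ergodicity]\label{a:erg}
The operator $P$ has an invariant law $\pi$. With $\Pi h=\int h\,d\pi$,
\[
\|P^k-\Pi\|_V\le L\rho^k\ \ (k\ge1),\qquad \int V^2d\pi\le L^2,\qquad \sup_t\E V(X_t)\le L.
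\]
\end{assumption}

\begin{assumption}[Noise in the transitions]\label{a:noise}
We can write $P^m=K+K'$, where $\|K'\|_V\le\theta^m$ and $K$ has a density $p(x,x')$ with respect to a probability measure $\mu$, with
\[
\int p(x,x')^2\mu(dx')\le B^2V(x)^2\ \text{ for all }x,\qquad \int V^2d\mu\le L^2.
\]
\end{assumption}

Here $L\ge2$, $\rho\in(0,1)$, $B>1$, $m\in\mathbb N$ and $\theta\in[0,1)$ are fixed. Let $\mathcal M(m,\theta)$ be the set of laws satisfying the three assumptions for some $V$ and $\mu$. The estimator will use none of $L,\rho,B,m,\theta,V,\mu$. Constants in $\lesssim$ depend only on $\kappa,L,\rho,B,m,\theta$.

The case $\theta=0$, in which $P^m$ has a density, includes the following examples.
\begin{enumerate}
\item The transition density with respect to some probability measure lies between two positive constants and is otherwise an arbitrary measurable function. Then $m=1$ and $V\equiv1$.
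\item The state consists of the last $m$ records, and under $g^*$ each new record has a conditional density of this kind. Again $V\equiv1$.
\item From a fixed start, $X_{t+1}=\phi X_t+h(X_t,A_t)+\xi_t$, where $|\phi|<1$, $h$ is any bounded measurable function, and the $\xi_t$ are independent standard normal. Take $m=1$, $\mu=\mathcal N(0,1/(1-\phi^2))$ and $V(x)=e^{sx^2}$, with $s$ just below $(1-\phi^2)/4$. A Gaussian integral gives Assumption \ref{a:noise}, and the drift criterion \cite[Chapter 16]{mt} gives Assumption \ref{a:erg}.
\end{enumerate}
When $m=1$ and $V\equiv1$, a value $\theta>0$ allows a completely unrestricted transition to occur with probability at most $\theta$.

\subsection{Causal Target Parameter and Identification}

The target is the long-run mean outcome under the rule,
\[
\Psi=\int q\,d\pi=\lim_{\tau\to\infty}\E_{g^*}Y_\tau .
\]
Let $J=\lceil\log N/\log\kappa\rceil$ and $n=N-J$. Throughout, $N$ is large enough that $n\ge N/2$. Let $\nu$ be the empirical law of $X_1,\dots,X_n$. The context-specific parameter at lag $k$ is
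\[
\bar\Psi_k=\nu(P^kq)=\frac1n\sum_{t=1}^nP^kq(X_t).
\]
It is the mean outcome $k$ steps after the rule is switched on, averaged over the visited states. Sequential randomization gives $\E[w_sY_s\mid\mathcal F_s]=q(X_s)$ and $\E[w_sh(X_{s+1})\mid\mathcal F_s]=Ph(X_s)$. By backward induction,
\begin{equation}\label{e:id}
\E[w_t\cdots w_{t+k}Y_{t+k}\mid\mathcal F_t]=P^kq(X_t).
\end{equation}

We collect these parameters in the generating function
\begin{equation}\label{e:f}
f(z)=(1-z)\sum_{k\ge0}\bar\Psi_kz^k=\Psi+(1-z)\sum_{k\ge0}(\bar\Psi_k-\Psi)z^k .
\end{equation}
The two expressions agree for $|z|<1$, and the second defines $f$ for $|z|<1/\rho$. Thus $\Psi=f(1)$. For $\gamma\in(0,1)$, $f(\gamma)$ is the normalized discounted value with initial law $\nu$.

\section{The Extrapolation Estimator}\label{s:est}

The initial estimators are
\[
\hat\Psi_k=\frac1n\sum_{t=1}^nw_t\cdots w_{t+k}Y_{t+k},\qquad \hat f(z)=(1-z)\sum_{k=0}^J\hat\Psi_kz^k.
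\]
The standard error of $\hat\Psi_k$ can grow like $\kappa^{k/2}$. So $\hat f$ is accurate up to the radius
\[
r=\kappa^{-1/2}<1,
\]
but not at $z=1$. We fit a ratio of polynomials on the circle of radius $r$ and evaluate it at the point of interest.

For $h(z)=\sum_jh_jz^j$, write $\|h\|_R^2=\sum_j|h_j|^2R^{2j}$. Fix $z_0$ with $|z_0|\le1$. Call a pair of polynomials $(D,G)$ \emph{admissible} if both have degree at most $J$ and $D(z_0)=1$. Define
\[
F_R(D,G)=N\|D\hat f-G\|_r^2+\|D\|_R^2+\|G\|_R^2,\qquad
\Lambda=\exp\Big\{\frac{\log N}{(\log\log N)^{3/2}}\Big\}.
\]
Let $\hat R$ be the largest point of the grid $\{1+i/J:1\le i\le J^2\}$ at which the minimum of $F_R$ over admissible pairs is at most $\Lambda$. If there is none, take the smallest grid point. Let $(\hat D,\hat G)$ be the admissible minimizer of $F_{\hat R}$, and set
\[
\tilde f(z_0)=\hat G(z_0),\qquad \hat\Psi=\tilde f(1).
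\]
Each minimization is a ridge regression with $2J+2$ coefficients and one linear constraint. Its solution is unique, and real when $z_0$ is real. The contexts enter only through the weights $w_t$.

\section{Rate of Convergence of the Estimator}\label{s:up}

The analysis rests on three lemmas, which are proved in the appendix.

\subsection{Sampling error on the inner circle}

Put $\eta=\sqrt N\max_{|z|=r}|\hat f(z)-f(z)|$.

\begin{lemma}\label{l:noise}
Under Assumption \ref{a:pos}, $\E\eta\lesssim J^{3/2}$. If also $w_t\le\kappa$ for all $t$, then for every $x\ge1$ we have $\eta\lesssim J^2x$ with probability at least $1-2(J+1)^2e^{-x}$.
\end{lemma}

\subsection{Meromorphic continuation}

Mixing makes $f$ analytic up to radius $1/\rho$. The next lemma shows that its only singularities up to radius $1/\theta$ are poles, with uniform control of a numerator and a denominator. We read $1/0$ as $\infty$.

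\begin{lemma}\label{l:mero}
Suppose that Assumptions \ref{a:erg} and \ref{a:noise} hold, and let $|z_0|\le1$. There are functions $D_0,G_0$, analytic for $|z|<1/\theta$, such that $D_0(z_0)=1$, $G_0=D_0f$ on $|z|\le1$, and
\[
\max_{|z|\le R}\big(|D_0(z)|+|G_0(z)|\big)\le M(R):=c_0\,\nu(V)\exp\Big\{\frac{c_0R^{2m}}{(1-\theta R)^2}\Big\}
\]
for $1\le R<1/\theta$. The constant $c_0$ depends only on $L,\rho,B,m,\theta$.
\end{lemma}

\subsection{Stability of the rational fit}

The fitted denominator need not approximate $D_0$. Any admissible pair with a small criterion gives nearly the right value at $z_0$.

\begin{lemma}\label{l:stab}
Under the assumptions of Lemma \ref{l:mero}, let $R<1/\theta$ be a grid point and put $M=M(R)$.
\begin{enumerate}
\item[(i)] If $2M\le(R-1)R^J$, some admissible pair has $F_R\lesssim M^2(1+\eta)^2$.
\item[(ii)] Every admissible pair with $F_R(D,G)\le\Lambda$ satisfies
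\[
|G(z_0)-f(z_0)|\lesssim M\sqrt\Lambda\,(\eta+J)\,N^{-\frac12+\frac{\log\kappa}{2\log(\kappa R^2)}}.
\]
\end{enumerate}
\end{lemma}

\subsection{Rate theorem}

Define
\[
\varepsilon_N(b)=N^{-\frac12+\frac{b}{2\log\log N}},\qquad
\zeta(\theta)=\frac{\log(1/\theta)}{2\log(1/\theta)+\log\kappa}.
\]

\begin{theorem}[Nearly parametric estimation of long-run effects]\label{t:up}
\leavevmode
\begin{enumerate}
\item[(a)] For every $b>m\log\kappa$,
\[
\sup_{\PP\in\mathcal M(m,0)}\PP\big(|\hat\Psi-\Psi|>\varepsilon_N(b)\big)\to0.
\]
\item[(b)] For $\theta>0$ and every $\zeta<\zeta(\theta)$,
\[
\sup_{\PP\in\mathcal M(m,\theta)}\PP\big(|\hat\Psi-\Psi|>N^{-\zeta}\big)\to0.
\]
\end{enumerate}
Both statements also hold with $\sup_{|z_0|\le1}|\tilde f(z_0)-f(z_0)|$ in place of $|\hat\Psi-\Psi|$.
\end{theorem}

\begin{proof}
By Lemma \ref{l:noise} and Markov's inequality, the event
\begin{equation}\label{e:good}
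\eta\le(\log N)^4,\qquad \nu(V)\le\log N
\end{equation}
has probability tending to one uniformly. On this event the rest of the argument is deterministic and uniform in $z_0$.

In case (a), let $R$ be the largest grid point below $\{\log N/(\log\log N)^2\}^{1/(2m)}$. In case (b), fix $R_0\in(1,1/\theta)$ and let $R$ be the largest grid point below $R_0$. In both cases
\[
\log M(R)=O\big(\log N/(\log\log N)^2\big)=o(\log\Lambda),
\]
while $(R-1)R^J$ grows at least like a power of $N$. For large $N$, Lemma \ref{l:stab}(i) therefore gives $\hat R\ge R$. Since $F_R$ is nondecreasing in $R$, we get $F_R(\hat D,\hat G)\le\Lambda$. Lemma \ref{l:stab}(ii) then yields, for large $N$,
\[
|\tilde f(z_0)-f(z_0)|\le\Lambda\,N^{-\frac12+\frac{\log\kappa}{2\log(\kappa R^2)}}.
\]
Note that $\log\Lambda=o(\log N/\log\log N)$. In case (a), $\log(\kappa R^2)\sim m^{-1}\log\log N$, which proves the claim. In case (b), $R\to R_0$, and the limiting exponent tends to $-\zeta(\theta)$ as $R_0\uparrow1/\theta$.
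\end{proof}

Truncated importance weighting balances a bias $\rho^k$ against a standard error $\sqrt{\kappa^k/N}$. This gives the exponent $\zeta(\rho)$ of \cite{hw}. Theorem \ref{t:up} replaces the mixing rate $\rho$ by $\theta$, which is zero in the three examples above. When $\theta=0$, the interval $\hat\Psi\pm\varepsilon_N(b)$ has uniform coverage tending to one, and it requires knowledge of $m$ and $\kappa$ only.

The same rates hold for all horizons at once. By \eqref{e:f},
\[
\bar\Psi_\tau=\frac1{2\pi}\int_0^{2\pi}f(e^{ix})\sum_{j=0}^\tau e^{-ijx}\,dx,
\]
and the trigonometric sum has $L_1$ norm $O(\log(\tau+2))$. For $\tau\le(\log N)^2$ we substitute $\tilde f$ for $f$. For larger $\tau$ we use $\hat\Psi$, since $|\bar\Psi_\tau-\Psi|\le L\rho^\tau\nu(V)$.

\section{Minimax Lower Bound}\label{s:low}

With independent observations, a known treatment mechanism gives root-$N$ estimation without any smoothness \cite{rr}. For long-run effects it does not.

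Take contexts in $[0,1)$ and a fixed design $g_t=g(\cdot\mid C_t)$. Suppose that $w=g^*/g$ is bounded and that
\begin{equation}\label{e:kappa}
\sum_a\frac{g^*(a\mid c)^2}{g(a\mid c)}=\kappa>1\qquad\text{for all }c.
\end{equation}
This covers any two distinct context-free rules with $g>0$. It also covers any deterministic rule that the design follows with probability $1/\kappa$.

\begin{theorem}[Sharpness]\label{t:low}
Fix such a design and rule. Below, the infima are over all estimators $T$.
\begin{enumerate}
\item[(a)] For every $b<\log\kappa$,
\[
\liminf_{N\to\infty}\ \inf_T\sup_{\PP\in\mathcal M(1,0)}\PP\big(|T-\Psi|>\varepsilon_N(b)\big)\ge\tfrac12 .
\]
For any $\delta>0$, this remains true over fully observed chains whose transition densities, under both treatments, take values in $[1-\delta,1+\delta]$.
\item[(b)] If $g^*$ is deterministic and $0<\theta\le\rho$, then for every $\zeta>\zeta(\theta)$,
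\[
\liminf_{N\to\infty}\ \inf_T\sup_{\PP\in\mathcal M(1,\theta)}\PP\big(|T-\Psi|>N^{-\zeta}\big)\ge\tfrac12 .
\]
This also remains true over fully observed chains.
\end{enumerate}
\end{theorem}

Theorems \ref{t:up}(a) and \ref{t:low}(a) identify the minimax rate over $\mathcal M(1,0)$ as $\varepsilon_N(\log\kappa+o(1))$. Observing the state does not improve it. Neither does a stationary density ratio arbitrarily close to one.

The proof passes an unknown sign through a register of $k$ bits. A bounded transition density allows every bit to be copied with a correlation of order $k^{-1/2}$. The sign can therefore reach the outcome with strength about $k^{-k/2}$, which is about $N^{-1/2}$ when $k\approx\log N/\log\log N$. The design sees this signal only through a product of $k$ importance weights, and this costs a factor $\kappa^k$ in variance.

\section{Optimal Treatment Rule and the Sampling Scheme}\label{s:rule}

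The design of \cite{mbv} learns the rule that maximizes the next outcome. We consider the corresponding problem for the long-run outcome. Let $\mathcal D_N$ be a set of deterministic rules, fixed before the trial, and let $\Psi^d$ be the long-run mean under $d$. The regret of a selected rule $\hat d\in\mathcal D_N$ is $\max_{d\in\mathcal D_N}\Psi^d-\Psi^{\hat d}$.

\begin{theorem}[Learning the optimal long-run rule]\label{t:rule}
\leavevmode
\begin{enumerate}
\item[(a)] Let $|\mathcal D_N|$ be at most a fixed power of $N$. Suppose that every rule satisfies Assumptions \ref{a:erg} and \ref{a:noise} with $\theta=0$, common constants and a common $V$. Consider any adaptive design with $\min_ag_t(a)\ge1/\kappa$, and let $\hat d$ maximize $\hat\Psi^d$. For every $b>m\log\kappa$, with probability tending to one uniformly, both $\max_d|\hat\Psi^d-\Psi^d|$ and the regret of $\hat d$ are at most $\varepsilon_N(b)$.
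\item[(b)] Let $b<\log2$ and $\delta>0$. There is a set of $N$ rules on $[0,1)$ with the following property. For every adaptive design and selection procedure, there is a fully observed chain, with transition densities in $[1-\delta,1+\delta]$, under which the regret exceeds $\varepsilon_N(b)$ with probability $1-o(1)$. The $o(1)$ term does not depend on the design or the procedure.
\end{enumerate}
\end{theorem}

For $m=1$, the worst-case regret over sets of polynomially many rules is thus $\varepsilon_N(\log2+o(1))$. A fair coin followed by extrapolation attains it. Part (a) also gives an interval for the long-run value of the selected rule. It applies to the sampling scheme of \cite{mbv}, whose treatment probabilities are bounded away from zero.

\section{Conclusions}\label{s:con}

When the dynamics are time-invariant, ergodic and noisy, a logarithmic number of context-specific parameters determines the long-run effect in a stable way. The marginal parameter then inherits their robustness. Its estimation needs no outcome regression, no density ratio and no measurement of the state beyond what the rule and the design use. For $m=1$, the price is a factor $\kappa^{(1+o(1))\log N/\log\log N}$ in squared error, and it cannot be avoided.

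The results are asymptotic. Our constants grow exponentially in $B^2$ and deteriorate as $\rho\to1$, and we make no claim about performance at the lengths of current trials. We have not derived a limit distribution, and the lower bounds are proved for $m=1$ only. Finally, the extrapolation uses a transition kernel that is common in time, which the one-step parameter of \cite{mbv} does not require.

\section{Appendix}

\subsection{Proof of Lemma \ref{l:noise}}

Fix $k\le J$, and put $v=\kappa^{k+1}$ and $\xi_t=w_t\cdots w_{t+k}Y_{t+k}-P^kq(X_t)$. By \eqref{e:id} and Assumption \ref{a:pos}, $\E[\xi_t\mid\mathcal F_t]=0$ and $\E[\xi_t^2\mid\mathcal F_t]\le v$. The variable $\xi_t$ is $\mathcal F_{t+k+1}$-measurable, so terms more than $k$ apart are uncorrelated. Hence
\[
\E(\hat\Psi_k-\bar\Psi_k)^2\le(2k+1)v/n.
\]
Since $0\le\bar\Psi_k\le1$ and $r^J\le N^{-1/2}$,
\begin{equation}\label{e:eta}
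\eta\le2\sqrt N\sum_{k\le J}r^k|\hat\Psi_k-\bar\Psi_k|+\frac2{1-r}.
\end{equation}
As $r^k\sqrt v=\sqrt\kappa$, the first claim follows.

If $w_t\le\kappa$, then $|\xi_t|\le v\le\kappa^2N$. Split $\sum_t\xi_t$ according to the residue of $t$ modulo $k+1$. Each part is a martingale with increments bounded by $v$ and total conditional variance at most $Nv$. By Freedman's inequality \cite{freedman}, its absolute value exceeds $\sqrt{2Nvx}+vx$ with probability at most $2e^{-x}$. This threshold is $\lesssim x\sqrt{Nv}$. A union bound over residues and over $k$, together with \eqref{e:eta}, gives the second claim. \qed

\subsection{Proof of Lemma \ref{l:mero}}

We use classical facts about the regularized determinant $\det_2(I-S)$ of a Hilbert--Schmidt operator $S$; see \cite[Section XI.6]{ds} and \cite[Chapter 9]{simon}. It is analytic in $S$ for the Hilbert--Schmidt norm, equals one at $S=0$, and vanishes exactly when $I-S$ is not invertible. Moreover,
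\begin{equation}\label{e:carl}
|{\det}_2(I-S)|\le e^{\|S\|_{HS}^2/2},\qquad
\|{\det}_2(I-S)\,(I-S)^{-1}\|\le e^{(1+\|S\|_{HS}^2)/2}.
\end{equation}
The second bound, valid whenever the inverse exists, is Carleman's inequality.

\paragraph{Factorization.} Let $\mathbb B$ be the Banach space of measurable complex functions with $\|h\|_V<\infty$. Put $T=P-\Pi$ and $q_0=q-\Psi$. Then $T^jq_0=P^jq-\Psi$ has norm at most one, and
\[
f(z)=\Psi+(1-z)\,\nu\big((I-zT)^{-1}q_0\big),\qquad |z|<1/\rho.
\]
Let $\mathbb H=L_2((\mu+\pi)/2)$. The natural map $\iota:\mathbb B\to\mathbb H$ has norm at most $L$. By Cauchy--Schwarz, $K-\Pi$ maps $\mathbb H$ into $\mathbb B$ with norm at most $\sqrt2(B+1)$. For $|z|<1/\theta$ define
\[
S_z=z^m(I-z^mK')^{-1}(K-\Pi):\ \mathbb H\to\mathbb B .
\]
This is analytic in $z$. For $|z|\le R$ we have $\|(I-z^mK')^{-1}\|_V\le(1-\theta R)^{-1}$, and so
\[
\|S_z\|\le s:=\frac{\sqrt2(B+1)R^m}{1-\theta R}.
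\]
Since $T^m=K'+(K-\Pi)\iota$, on $\mathbb B$ we have
\begin{equation}\label{e:fact}
I-z^mT^m=(I-z^mK')(I-S_z\iota).
\end{equation}

\paragraph{The denominator.} Let $S:\mathbb H\to\mathbb B$ be bounded and let $(h_i)$ be an orthonormal basis of $\mathbb H$. For each $x$, the functional $h\mapsto Sh(x)$ has norm at most $\|S\|V(x)$. Thus $\sum_i|Sh_i(x)|^2\le\|S\|^2V(x)^2$, and integration gives $\|\iota S\|_{HS}\le L\|S\|$. It follows that
\[
\Delta(z)={\det}_2(I-\iota S_z)
\]
is analytic for $|z|<1/\theta$, with $\Delta(0)=1$ and $|\Delta(z)|\le e^{L^2s^2/2}$ for $|z|\le R$.

Put $R_1=\max(\rho,\theta)^{-1/2}>1$. For $|z|\le R_1$, the left side of \eqref{e:fact} is invertible by Assumption \ref{a:erg}, so $I-S_z\iota$ is invertible. If $h=\iota S_zh$ in $\mathbb H$, then $h'=S_zh$ satisfies $h'=S_z\iota h'$. Hence $h'=0$ and $h=0$. By the Fredholm alternative $I-\iota S_z$ is invertible, so $\Delta$ has no zero in $|z|\le R_1$.

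Let $c_1$ be the value of $L^2s^2/2$ at $R=R_1$. The function $c_1-\log|\Delta|$ is harmonic and nonnegative on this disk, and equals $c_1$ at the origin. Harnack's inequality gives
\begin{equation}\label{e:harn}
|\Delta(z_0)|\ge\exp\{-2c_1/(R_1-1)\},\qquad |z_0|\le1 .
\end{equation}

\paragraph{The numerator.} We have $(I-S_z\iota)^{-1}=I+S_z(I-\iota S_z)^{-1}\iota$. Together with \eqref{e:fact}, this gives, for $|z|\le1$,
\begin{align*}
\Delta(z)(I-zT)^{-1}q_0={}&\big\{\Delta(z)I+S_z\,\Delta(z)(I-\iota S_z)^{-1}\iota\big\}\\
&\times(I-z^mK')^{-1}\sum_{j=0}^{m-1}z^jT^jq_0 .
\end{align*}
The right side is analytic for $|z|<1/\theta$ away from the isolated zeros of $\Delta$. By \eqref{e:carl} it is locally bounded, so these singularities are removable. On $|z|\le R$ its norm is at most
\[
(1+Ls)\,e^{(1+L^2s^2)/2}\,\frac{mR^m}{1-\theta R}.
\]
The functional $\nu$ has norm $\nu(V)\ge1$ on $\mathbb B$. Thus $\Delta f$ extends analytically to $|z|<1/\theta$, and on $|z|\le R$ it is $\lesssim\nu(V)s^3e^{L^2s^2/2}$. Take $D_0=\Delta/\Delta(z_0)$ and $G_0=\Delta f/\Delta(z_0)$, and apply \eqref{e:harn}. \qed

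\subsection{Proof of Lemma \ref{l:stab}}

By Parseval's identity, $\|h\|_R$ is the root mean square of $h$ on $|z|=R$. In particular, $\|h_1h_2\|_R\le\max_{|z|=R}|h_1|\cdot\|h_2\|_R$, and likewise at radius $r$.

(i) Let $D_J,G_J$ be the Taylor polynomials of degree $J$ of $D_0,G_0$. Their $\|\cdot\|_R$ norms are at most $M$. The remainders $D_0-D_J$ and $G_0-G_J$ have $\|\cdot\|_r$ norms at most $Mr^J\le M/\sqrt N$. On $|z|=r$ we have $|f|\le2/(1-r)$ and
\[
D_J\hat f-G_J=D_J(\hat f-f)-(D_0-D_J)f+(G_0-G_J).
\]
Hence $F_R(D_J,G_J)\lesssim M^2(1+\eta)^2$. Cauchy's estimates give
\[
|D_J(z_0)-1|\le MR^{-J}/(R-1)\le1/2.
\]
Dividing both polynomials by $D_J(z_0)$ makes the pair admissible and multiplies $F_R$ by at most four.

(ii) Consider $H=D_0G-G_0D=\sum_jH_jz^j$. Since $D_0(z_0)=D(z_0)=1$, we have $H(z_0)=G(z_0)-f(z_0)$. On $|z|=r$,
\[
H=D_0\big\{(G-D\hat f)+D(\hat f-f)\big\}.
\]
Therefore
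\[
\|H\|_r\le M\sqrt\Lambda\,(1+\eta)N^{-1/2},\qquad \|H\|_R\le2M\sqrt\Lambda .
\]
For any integer $k\ge0$,
\[
|H(z_0)|\le\sum_j|H_j|\le\|H\|_r\sum_{j\le k}r^{-j}+\|H\|_R\sum_{j>k}R^{-j}
\le\frac{\kappa^{k/2}\|H\|_r}{1-r}+\frac{R^{-k}\|H\|_R}{R-1}.
\]
Choose $k=\lceil\log N/\log(\kappa R^2)\rceil$, so that $R^{-k}\le\kappa^{k/2}N^{-1/2}$. Since $1/(R-1)\le J$, the claim follows. \qed

\subsection{A noisy shift register}\label{s:reg}

All the lower bounds use one construction. Fix an integer $k$, a sign $\sigma$ and a number $\omega\in(0,1]$. For each $(c,a)$, fix a probability density $\varphi_{c,a}$ with respect to the uniform law on $\{\pm1\}^k$.

\paragraph{The hidden model.} The contexts are independent and uniform on $[0,1)$. A hidden register $U_t\in\{\pm1\}^k$ starts from the uniform law. With $U_{t,0}=\sigma$, it evolves by
\[
U_{t+1,j}=U_{t,j-1}\,e_{t,j},\qquad j=1,\dots,k,
\]
where $e_t$ is drawn from $\varphi_{C_t,A_t}$. The outcome is a Bernoulli draw, and $Z_t=2Y_t-1$ has conditional mean $\omega U_{t,k}$. For $t>k$,
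\begin{equation}\label{e:path}
U_{t,k}=\sigma\prod_{s\in I_t}e_{s,\,s-t+k+1},\qquad I_t=\{t-k,\dots,t-1\}.
\end{equation}
At any given time $s$, different values of $t$ use different coordinates of $e_s$. For $t\le k$, $U_{t,k}$ contains the initial bit $U_{1,k-t+1}$ as a factor, and this bit appears in no other output.

Let $\PP^0$ be the law with the same contexts and design in which the outcomes are independent fair coins. For any adaptive design, the treatment probabilities cancel in the likelihood ratio. Expanding in the Walsh basis, the likelihood ratio of the first $t$ observations with respect to $\PP^0$ is
\begin{equation}\label{e:walsh}
\mathcal L_t=\sum_{S\subset\{k+1,\dots,t\}}\Gamma_S\prod_{i\in S}Z_i .
\end{equation}
Here $\Gamma_S$ is the mean of $\prod_{i\in S}Z_i$ when the register is run with the contexts and treatments held fixed at their observed values. In that calculation the vectors $e_s$ are independent. Sets meeting $\{1,\dots,k\}$ contribute zero because of the initial bits.

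\paragraph{The fully observed model.} Divide $[0,1)$ into dyadic cells of length $2^{-l}$, where $l\ge N+k$. A \emph{labelling} is a map $u=(u_1,\dots,u_k):[0,1)\to\{\pm1\}^k$ that is constant on cells and, within each dyadic interval of length $2^{-N}$, gives every label to equally many cells. Under Lebesgue measure, $u(c)$ is uniform and independent of the first $N$ binary digits of $c$.

Put $u_0\equiv\sigma$. Given $u$, let $X_t=C_t$, let $C_1$ be uniform, and use the transition density and Bernoulli outcome mean
\begin{equation}\label{e:obs}
p(c'\mid c,a)=\varphi_{c,a}\big((u_{j-1}(c)u_j(c'))_{j=1}^k\big),\qquad q(c)=\frac{1+\omega u_k(c)}2 .
\end{equation}

\begin{lemma}\label{l:label}
Fix $N$ and the design, and draw the labelling uniformly at random. As $l\to\infty$, the mixture law of the data under \eqref{e:obs} converges in total variation to their law in the hidden model.
\end{lemma}

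\begin{proof}
Fix data with distinct $c_1,\dots,c_N$. Their density depends on $u$ only through $(u(c_1),\dots,u(c_N))$. For large $l$ these points lie in distinct cells, and the law of their labels converges to that of independent uniform labels. Averaging the density over independent uniform labels gives the density of the hidden model. So the densities converge almost everywhere, and Scheff\'e's lemma applies.
\end{proof}

Since $l$ may depend on $N$ and on the design, we always take it large enough that this distance is at most $1/N$.

\paragraph{Majority noise.} Let $k\ge5$ be odd and $\omega=1$. With $\Maj(e)=\mathrm{sign}(\sum_je_j)$, set
\begin{equation}\label{e:maj}
\varphi_{c,a}(e)=1+\alpha(c,a)\Maj(e),\qquad 0\le\alpha\le1.
\end{equation}
Under this density each coordinate has mean $\alpha\beta$, where $\beta=k^{-1}\E|\sum_je_j|$ for uniform $e$. The second and fourth moments of the sum are $k$ and at most $3k^2$. H\"older's inequality therefore gives
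\[
(3k)^{-1/2}\le\beta\le k^{-1/2}.
\]
Because $\Maj$ is odd, the product of two distinct coordinates has mean zero under \eqref{e:maj}.

\begin{lemma}\label{l:kl}
Let $\PP^\alpha$ be the law of the data in the hidden model with noise \eqref{e:maj}. Put $\epsilon_t=\sigma\prod_{s\in I_t}\beta\alpha(C_s,A_s)$. For every adaptive design,
\[
\mathrm{KL}(\PP^0\,\|\,\PP^\alpha)\le4\sum_{t=k+1}^N\E^0\epsilon_t^2 .
\]
\end{lemma}

\begin{proof}
If the elements of $S$ are at least $k$ apart, their windows $I_t$ are disjoint, and \eqref{e:path} gives $\Gamma_S=\prod_{t\in S}\epsilon_t$.

Otherwise, let $t<t'$ be the earliest consecutive elements of $S$ with $t'-t<k$. The time $s=t'-k$ lies in $I_t$ and $I_{t'}$. It lies in no other window, because earlier elements of $S$ are at most $t-k$ and later elements exceed $t'$. Exactly two coordinates of $e_s$ thus enter the product, and $\Gamma_S=0$.

Consequently $\mathcal L_t=1$ for $t\le k$, and for $t>k$ formula \eqref{e:walsh} becomes
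\[
\mathcal L_t=\mathcal L_{t-1}+\epsilon_tZ_t\mathcal L_{t-k}=\mathcal L_{t-1}(1+v_tZ_t),\qquad v_t=\epsilon_t\frac{\mathcal L_{t-k}}{\mathcal L_{t-1}}.
\]
We have $|\epsilon_t|\le k^{-k/2}\le1/(4k)$. If $|v_s|\le2|\epsilon_s|$ for $k<s<t$, then $\mathcal L_{t-1}/\mathcal L_{t-k}\ge(1-\frac1{2k})^k\ge\frac12$. By induction, $|v_t|\le2|\epsilon_t|$ for all $t>k$. Under $\PP^0$, $Z_t$ is a fair sign independent of $v_t$. Hence
\[
-\E^0\log\mathcal L_N=-\tfrac12\sum_{t>k}\E^0\log(1-v_t^2)\le\sum_{t>k}\E^0v_t^2 . \qedhere
\]
\end{proof}

Suppose that $\alpha\le\delta\le\min(\rho,B-1)$. Then, under any rule, the chain \eqref{e:obs} with noise \eqref{e:maj} has a density in $[1-\delta,1+\delta]$. Doeblin's bound gives $\|P^j-\Pi\|_V\le2\delta^j$ with $V\equiv1$. So Assumptions \ref{a:erg} and \ref{a:noise} hold with $m=1$ and $\theta=0$.

We will take $k$ odd with $k\sim\chi\log N/\log\log N$, for a fixed $\chi\in(0,1)$. In that case
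\begin{equation}\label{e:small}
(N\log N)^{-1/k}=(\log N)^{-1/\chi+o(1)}=o(\beta^2).
\end{equation}

\subsection{Proof of Theorem \ref{t:low}}

(a) Choose $\chi\in(0,1)$ with $\chi\log\kappa>b$, and take $k$ as above. Define $\lambda>0$ by $(\lambda^2\kappa)^k=1/(N\log N)$, and use \eqref{e:maj} with $\alpha=\lambda w/\beta$. By \eqref{e:small}, $\sup\alpha\to0$. For large $N$ the chains therefore lie in the required class.

By \eqref{e:kappa} and \eqref{e:obs}, $Pu_j=\lambda\kappa\,u_{j-1}$ for $1\le j\le k$. So $P^ku_k$ is the constant $\sigma(\lambda\kappa)^k$. For every labelling,
\[
\Psi=\frac12+\frac\sigma2(\lambda\kappa)^k=\frac12+\frac{\sigma\,\kappa^{k/2}}{2\sqrt{N\log N}}.
\]
For large $N$, the values for $\sigma=\pm1$ differ by more than $2\varepsilon_N(b)$.

Under $\PP^0$ the pairs $(C_s,A_s)$ are independent, so $\E^0\epsilon_t^2=(\lambda^2\kappa)^k$. Lemma \ref{l:kl} bounds the divergence by $4/\log N$ for either sign. By Pinsker's inequality and Lemma \ref{l:label}, the two mixtures over labellings are at total variation distance $o(1)$. An estimator cannot be within $\varepsilon_N(b)$ of both values of $\Psi$. It therefore fails with probability at least $\frac12-o(1)$ under one of the mixtures, and hence under some labelling.

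(b) Let $d$ be the rule, which the design follows with probability $1/\kappa$. Put $p_0=\theta^2/\kappa$ and $\omega^2=(1-p_0)/2$. Let $k$ be the least integer with $p_0^k\le1/(N\log N)$. In place of \eqref{e:maj}, use
\[
\varphi_{c,a}(e)=1-\alpha+\alpha2^k\,\mathbb I\{e=(1,\dots,1)\},\qquad \alpha=\theta\,\mathbb I\{a=d(c)\}.
\]
Under the rule, $P$ is $1-\theta$ times Lebesgue measure plus a nonnegative kernel of mass $\theta$. Since $\theta\le\rho$, the chain lies in $\mathcal M(1,\theta)$. Also $Pu_j=\theta u_{j-1}$, so
\[
\Psi=\tfrac12(1+\sigma\omega\theta^k),\qquad \theta^k\asymp(N\log N)^{-\zeta(\theta)}.
\]

Every nonempty product of distinct coordinates of $e_s$ now has mean $\alpha(C_s,A_s)$. Hence
\[
\Gamma_S=(\sigma\omega)^{|S|}\prod_{s\in\bigcup_{t\in S}I_t}\alpha(C_s,A_s).
\]
The design does not depend on the outcomes, so \eqref{e:walsh} and orthogonality give
\[
\E^0\mathcal L_N^2=\sum_S\omega^{2|S|}\,p_0^{\,|\bigcup_{t\in S}I_t|}.
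\]
Split $S$ into maximal clusters in which successive elements differ by less than $k$. The summand is multiplicative over clusters. The first element of a cluster contributes $\omega^2p_0^k$. A later element at distance $i$ from its predecessor contributes $\omega^2p_0^i$. As $\omega^2\sum_{i\ge1}p_0^i\le\frac12$, the clusters starting at any given time have total weight at most $2p_0^k$. Therefore
\[
\E^0\mathcal L_N^2\le(1+2p_0^k)^N\to1.
\]
Both signs give laws at total variation distance $o(1)$ from $\PP^0$, and we conclude as in (a). \qed

\subsection{Proof of Theorem \ref{t:rule}}

(a) For every rule, $w_t\le\kappa$ and $\E[w_t^2\mid\mathcal F_t]\le\kappa$. Apply the second part of Lemma \ref{l:noise} with $x=\log(N|\mathcal D_N|)$ and take a union bound. Since $V$ is common to all rules, \eqref{e:good} holds for all of them at once with probability tending to one. Fix $b'\in(m\log\kappa,b)$. The proof of Theorem \ref{t:up} gives $\max_d|\hat\Psi^d-\Psi^d|\le\varepsilon_N(b')$. The regret is then at most $2\varepsilon_N(b')$, which is below $\varepsilon_N(b)$ for large $N$.

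(b) For $i\le N$, let $d_i(c)$ be the $i$th binary digit of $c$. Choose $\chi\in(0,1)$ with $\chi\log2>b$, and take $k$ as in \eqref{e:small}. Define $\lambda>0$ by $\lambda^{2k}=2^k/(N\log N)$. Hypothesis $i$ uses $\sigma=1$ and the noise \eqref{e:maj} with
\[
\alpha_i(c,a)=(\lambda/\beta)\,\mathbb I\{a=d_i(c)\}.
\]
By \eqref{e:small}, $\lambda/\beta\to0$, so the densities lie in $[1-\delta,1+\delta]$ for large $N$.

In the chain \eqref{e:obs}, the density of each context depends only on its label. Its first $N$ digits are therefore uniform and independent of that label. Under hypothesis $i$, the rule $d_i$ thus gives $\E u_j(C_{t+1})=\lambda\E u_{j-1}(C_t)$. Every other rule gives the same identity with $\lambda/2$ in place of $\lambda$. So, for every labelling, selecting a rule other than $d_i$ incurs regret
\[
\tfrac12\lambda^k(1-2^{-k})>\varepsilon_N(b)
\]
for large $N$.

It remains to show that $i$ cannot be found. Under $\PP^0$ the contexts are independent and uniform, whatever the design. For fixed $t$, the $N$ strings $(d_i(C_s))_{s\in I_t}$ are independent and uniform on $\{0,1\}^k$. Let $n_y$ be the number of them equal to $y$. The number of rules agreeing with all treatments in $I_t$ is at most $\max_yn_y$, and for large $N$
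\[
\E^0\max_yn_y\le N2^{-k}+\Big(\sum_y\mathrm{Var}\,n_y\Big)^{1/2}\le N2^{-k}+\sqrt N\le2N2^{-k}.
\]
Lemma \ref{l:kl} now gives
\[
\frac1N\sum_{i=1}^N\mathrm{KL}(\PP^0\,\|\,\PP^{\alpha_i})\le8N\lambda^{2k}2^{-k}=\frac8{\log N}.
\]
By Pinsker's and Jensen's inequalities,
\[
\frac1N\sum_{i=1}^N\PP^{\alpha_i}(\hat d=d_i)\le\frac1N+\frac2{\sqrt{\log N}}.
\]
By Lemma \ref{l:label}, the same bound holds for the mixtures over labellings, up to an added $1/N$. Hence there are a hypothesis and a labelling under which the correct rule is selected with probability at most $2/N+2/\sqrt{\log N}$. \qed

\end{document}
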